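\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Inertia and Acceleration: Which Dynamics Can Be Discretized, and at What Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which continuous dynamics underlie accelerated methods for $L$-smooth, strongly convex minimization. To every dynamics which is linear and time-invariant in the past gradients we attach a mass $m\geq 0$, which is positive when the gradient acts as a force. We prove that every accelerated family of constant-coefficient methods, whatever its memory and the constant in its rate, has a subsequence which discretizes a dynamics of positive mass. Conversely, every exponentially convergent dynamics of mass $m>0$ can be discretized, with arbitrarily small loss of rate, using any fixed fraction of the step size $\sqrt{2m/L}$. No method with predetermined coefficients, even a multi-stage or time-varying one, can stably advance further per gradient evaluation.
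\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is $\alpha$-strongly convex and has an $L$-Lipschitz gradient. Gradient descent needs on the order of $\kappa=L/\alpha$ iterations to halve the error. Polyak's heavy ball method \cite{polyak} reduces this to $O(\sqrt{\kappa})$ for quadratics, and Nesterov's method \cite{nesterov} does so for every such $f$. Methods with the latter property are called accelerated.

A large literature explains acceleration through the equation
\begin{equation}\label{hb}
m\ddot X+\gamma\dot X+\nabla f(X)=0
\end{equation}
and its relatives \cite{sbc,wwj,wrj}. Siegel \cite{siegel} obtains accelerated gradient, forward-backward and coordinate methods from one discretization of \eqref{hb}, and closes by remarking on how many accelerated methods share this equation. His step size, for $m=1$, is $1/\sqrt L$, and he notes that Polyak's longer step gives up global convergence. This raises three questions. Must an accelerated method come from a second-order equation? Which dynamics can be turned into accelerated methods? How long can the step be? The convergence rate of a dynamics does not settle these questions, since it can be changed at will by rescaling time \cite{usm}, and since natural discretizations can fail to accelerate \cite{dsz,gtd}.

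The closest work is that of Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{pt}. They show that two-step methods which evaluate the gradient more than half a step ahead attain the worst-case rate of \eqref{hb}. They also show that this rate limits every family of fixed finite memory which is \emph{assumed} to have the limit \eqref{hb}. For such families they obtain the step size bound $\sqrt{2m/L}$ under an extra sign condition on a particular certificate. Kim and Yang \cite{ky} compute the limits of general momentum methods whose coefficients are assumed to converge. Uniqueness of exactly optimal methods is studied in \cite{gjp,vggt}.

In this paper we answer the three questions for dynamics which are linear and time-invariant in the past gradients. Theorem \ref{limit} shows that acceleration of a constant-coefficient method, with any constant and any memory, forces a subsequential limit to exist and to have a positive mass $m$. Theorem \ref{discrete} turns every exponentially convergent dynamics of positive mass into an accelerated method. Theorem \ref{barrier} shows that its step size cannot be improved by any method with predetermined coefficients. Thus, as $L\to\infty$, the cost of stably following a dynamics is exactly
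$$
\sqrt{\frac{L}{2m}}\quad\text{gradient evaluations per unit of time},
$$
to leading order. Equation \eqref{hb} is the only possible limit of accelerated methods which store two vectors. With three vectors, other limits occur.

Our proofs use the multipliers of Zames and Falb \cite{zf}, brought to optimization in \cite{lrp}, and the homotopy argument of \cite{mr}. The duality between multipliers and spiral trajectories is developed for finite-memory methods in \cite{pt}, following \cite{gtd,ps}. We extend it to infinite memory and continuous time, and combine it with the Wiener--Hopf factorization of L\'evy processes. Theorem \ref{barrier} uses performance estimation duality \cite{dt,thg} and eliminates multipliers by Schur complements, a device which also appears in \cite{vggt}.

Section \ref{equations} defines the dynamics and their mass, and Section \ref{intuition} explains the step size informally. Section \ref{multipliers} describes the structure of convergent dynamics and methods. Sections \ref{limits}, \ref{schemes} and \ref{steps} contain the three theorems, and we end with some open questions.

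\section{The Differential Equations}\label{equations}
Throughout, $\alpha>0$ is fixed. For $L>\alpha$, let $\F_L$ be the class of $\alpha$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension, and let $\F=\bigcup_L\F_L$. The minimizer of $f$ is $x^*$.

A \emph{dynamics} is given by a real kernel $H\in L^1_{loc}[0,\infty)$, and a \emph{stationary method} by a real sequence $h=(h_j)_{j\geq1}$, through
\begin{equation}\label{model}
X(t)=x_0-\int_0^tH(t-u)G(u)\,du,\qquad x_k=x_0-\sum_{j=0}^{k-1}h_{k-j}G_j.
\end{equation}
These are \emph{started from rest} if $G(t)=\nabla f(X(t))$, respectively $G_k=\nabla f(x_k)$, at all times. To allow other initial conditions, we call a \emph{trajectory} any solution in which $G$ is an arbitrary bounded input for a finite time and equals the gradient afterwards.

Gradient flow has $H=1$, and \eqref{hb} has $H(t)=(1-e^{-\gamma t/m})/\gamma$. A Hessian damping term $\beta\nabla^2f(X)\dot X$ in \eqref{hb} adds $(\beta/m)e^{-\gamma t/m}$ to the kernel. Higher-order, delay and fractional equations also fit \eqref{model}. The methods of Polyak and Nesterov with constant momentum, and the smooth scheme of \cite{siegel}, are stationary.

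\begin{definition}
The rate $r(H)$ is the supremum of the $c>0$ such that $X(t)-x^*=O(e^{-ct})$ for all $f\in\F$ and all trajectories. The rate $r_L(h)$ is the supremum of the $c>0$ such that $x_k-x^*=O(e^{-ck})$ for all $f\in\F_L$ and all trajectories. If there is no such $c$, the rate is zero.
\end{definition}

\begin{definition}
A dynamics is inertial, with mass $m(H)\in(0,\infty)$, if $H\in C^1[0,\infty)$, $H(0)=0$ and $H'(0)=1/m(H)$. Otherwise we set $m(H)=0$.
\end{definition}

An inertial dynamics satisfies $m\dot X(t)=-\int_0^t mH'(t-u)G(u)\,du$. The gradient enters the momentum as a force, and $mH'(t)$ is the part of an impulse which remains after time $t$. Gradient flow, and Hessian damping with fixed $\beta>0$, have mass zero.

\begin{definition}
A sequence of methods $h^L$, with $L\to\infty$, discretizes $H$ with step $s=s(L)\to0$ if, starting from rest, $\max_{ks\leq T}\|x_k-X(ks)\|\to0$ for every $f\in\F$, $x_0$ and $T$.
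\end{definition}

This property is unaffected if $s$ is multiplied by $1+o(1)$.

\subsection{Removing the Strong Convexity}
We put dynamics and methods in a common form. Normalize $x^*=0$ and $f(x^*)=0$. For a dynamics, write $f=\frac\alpha2\|\cdot\|^2+\Phi$, $y=X$ and $g=G-\alpha y$. Let $K\in L^1_{loc}$ solve $K+\alpha H*K=H$. Then \eqref{model} is equivalent to
\begin{equation}\label{loop}
y=x_0-K*(g+\alpha x_0),
\end{equation}
and $G=\nabla f(X)$ means $g=\nabla\Phi(y)$.

For a method, let $y_k=x_k-G_k/L$ be the point reached by the sufficient decrease update of \cite{siegel}, and put $\bar\alpha=\alpha L/(L-\alpha)$. The relation $f^*=F^*+\frac1{2L}\|\cdot\|^2$ between convex conjugates matches the functions $f\in\F_L$ with the closed proper $\bar\alpha$-strongly convex functions $F$. Under it, $G_k=\nabla f(x_k)$ means $G_k\in\partial F(y_k)$, and then $f(x_k)=F(y_k)+\frac1{2L}\|G_k\|^2$. Write $F=\frac{\bar\alpha}2\|\cdot\|^2+\Phi$ and $g=G-\bar\alpha y$. Set $h_0=1/L$ and let $w$ solve $w+\bar\alpha h*w=h$. Then \eqref{loop} holds with $w,\bar\alpha$ in place of $K,\alpha$, the gradient condition is $g_k\in\partial\Phi(y_k)$, and
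\begin{equation}\label{change}
w_0=\frac{L-\alpha}{L^2},\qquad g_k=\frac{G_k-\alpha x_k}{1-\alpha/L},\qquad y_k=\Big(1-\frac\alpha L\Big)x_k-w_0g_k.
\end{equation}
In both cases $\Phi$ is convex with minimum $\Phi(0)=0$, and every input $g$ comes from some $G$. Every $K$ comes from a dynamics, and every $w$ with this value of $w_0$ comes from a method. With $\Psi(x)=\nabla f(x)-\alpha(x-x_0)$, the solutions from rest satisfy
\begin{equation}\label{explicit}
X=x_0-K*\Psi(X),\qquad x_k=x_0-\Big(1-\frac\alpha L\Big)^{-2}\sum_{j<k}w_{k-j}\Psi(x_j).
\end{equation}

We write $\hat v(z)=\int e^{-zt}v(dt)$ for the two-sided Laplace transform. Given a step $s$, we identify $w$ with the measure $\sum_j w_j\delta_{js}$.

\begin{lemma}\label{basic}
(a) If $r(H)>c>0$, then $\int e^{ct}|K|<\infty$ and $\hat K(0)=1/\alpha$. If $r_L(h)>cs>0$, then $\sum_j e^{csj}|w_j|<\infty$ and $\hat w(0)=1/\bar\alpha$.

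(b) Suppose that $L\to\infty$, $s\to0$, and the functions $w_{\lfloor t/s\rfloor}/s$ converge to $K$ weak-$*$ in $L^\infty[0,\infty)$. Then the methods discretize $H$ with step $s$.
\end{lemma}
\begin{proof}
(a) Take $\Phi=0$, $x_0=0$ and $c<c'<r(H)$. Then $e^{c't}(K*g)(t)$ is bounded for each $g\in L^\infty[0,1]$. By the uniform boundedness principle, $e^{c't}\int_{t-1}^t|K|$ is bounded, which gives the integrability. Starting from rest at $x_0=1$ gives $1-\alpha\int_0^tK\to0$. For a method the argument is the same, with a single impulse as the input.

(b) The functions $u\mapsto\Psi(X(t-u))1_{u\leq t}$, for $t\leq T$, form a compact subset of $L^1$. Hence $X(ks)$ satisfies the recursion in \eqref{explicit} up to an error which tends to zero uniformly for $ks\leq T$. Since $w_j=O(s)$ and $\Psi$ is Lipschitz, the discrete Gronwall inequality finishes the proof.
\end{proof}

\section{Intuition Behind the Mass}\label{intuition}
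This section is heuristic and is not used in the proofs. Over a very short time, friction and memory have little effect, and an inertial dynamics looks like $m\ddot X=-\nabla f(X)$. A constant gradient $G$ acting for a time $s$ displaces the particle by $-s^2G/(2m)$.

A safe way to take such a step is to use the gradient at its endpoint, because convexity then prevents the energy from increasing. This is an implicit step with coefficient $s^2/(2m)$. Now the explicit step $y=x-\nabla f(x)/L$ is an implicit step for the function $F$ above, with coefficient $1/L$. One gradient evaluation therefore pays for one safe step if $s^2/(2m)\leq1/L$. For gradient flow the displacement is $-sG$, and the same reasoning gives only $s\leq1/L$.

The difficulty is that a general dynamics comes with no energy function, and a general method need not look like a time-stepping scheme. We must recover this structure from convergence alone.

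\section{Lyapunov Multipliers}\label{multipliers}
We treat continuous time $\T=\R$ and the lattice $\T=s\mathbb Z$ together. On the lattice, $K$ stands for $w$, the rate means $r_L(h)/s$, and time integrals are sums with weight $s$. Fix $c>0$ and let $\rho(u)=\min(1,u^2)\max(1,e^{2cu})$.

\begin{definition}
A $c$-multiplier is a function
$$
M(z)=a+b_1z-b_2z^2+\int\big(1-e^{-zu}-zu1_{|u|<1}\big)\Pi(du),\qquad -2c\leq\re z\leq0,
$$
with real coefficients, which is positive on $(-2c,0)$. Here $b_2\geq0$, and $\Pi$ is a positive measure on $\R\setminus\{0\}$ with $\int\rho\,d\Pi<\infty$. On the lattice we require the form $M(z)=a+\sum_{j\neq0}\lambda_j(1-e^{-sjz})$, with $\lambda_j\geq0$.

We say that $K$ is certified at rate $c$ if $\int e^{\beta t}|K|<\infty$ for some $\beta>c$, $\hat K(0)>0$, and some $c$-multiplier satisfies $\re(M\hat K)\geq0$ on the line $\re z=-c$.
\end{definition}

Lyapunov arguments such as those in \cite{wrj,siegel} combine the chain rule with convexity between $X(t)$ and $x^*$, which corresponds to an affine $M$. The measure $\Pi$ adds convexity inequalities between different times.

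\subsection{Existence of a Multiplier}
Put $\beta_u(z)=1-e^{-zu}+z(1-e^{2cu})/(2c)$. For $-2c<\re z<0$, the quotient $\beta_u(z)/\rho(u)$ extends continuously to $u\in[-\infty,\infty]$. Its values at $u=-\infty,0,\infty$ are
\begin{equation}\label{ends}
1+\frac z{2c},\qquad-\frac{z(z+2c)}2,\qquad-\frac z{2c}.
\end{equation}
A \emph{$c$-spiral} for $K$ consists of finitely many points $z_i$ with $\re z_i=-c$, weights $p_i\geq0$ with sum one, and numbers $\delta>0$ and $\xi$, such that
\begin{equation}\label{spiral}
-\sum_ip_i\re\big(\hat K(z_i)\beta_u(z_i)\big)+\xi(e^{2cu}-1)\geq\delta\rho(u)\quad\text{for all }u\in\T.
\end{equation}
When $\T=\R$ we require $\xi=0$.

\begin{lemma}\label{duality}
Suppose that $\int e^{\beta t}|K|<\infty$ for some $\beta>c$ and that $\hat K(0)>0$.

(a) If $K$ has no $c$-spiral, then it is certified at rate $c$.

(b) If $K$ has a $c$-spiral, then its rate is at most $c$.
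\end{lemma}
\begin{proof}
(a) Let $U$ be the closure of $\T\setminus\{0\}$ in $[-\infty,\infty]$. The possible left sides of \eqref{spiral}, divided by $\rho$, form a convex subset of $C(U)$ which misses the open cone of strictly positive functions. By the Hahn--Banach theorem, some probability measure $\Lambda$ on $U$ gives all of them a nonpositive integral. Thus
$$
M(z)=\int\frac{\beta_u(z)}{\rho(u)}\,\Lambda(du)
$$
satisfies $\re(M\hat K)\geq0$ on the line. It has the required form, with $\Pi=\Lambda/\rho$ on $\R\setminus\{0\}$. It is positive on $(-2c,0)$, because the functions \eqref{ends} are, and because for $u\neq0$ the function $\beta_u$ is strictly concave and vanishes at $-2c$ and $0$. On the lattice $\xi$ is free, so $\int(e^{2cu}-1)/\rho\,d\Lambda=0$ and the terms linear in $z$ cancel.

(b) We work in $\mathbb C^n=\R^{2n}$, where $n$ is the number of points. Let $g(t)=(\sqrt{p_i}e^{z_it})_i$ for $t\in\R$, and set
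$$
y=-K*g,\qquad\varphi(t)=\xi e^{-2ct}-\int_t^\infty\langle g,\dot y\rangle.
$$
A direct computation shows that
$$
B(t,u)=\varphi(t-u)-\varphi(t)-\langle g(t),y(t-u)-y(t)\rangle
$$
equals $e^{-2ct}$ times the left side of \eqref{spiral}. Now multiply $g$ by a smooth cutoff which is $0$ for $t\leq0$ and $1$ for $t\geq1$, and redefine $y$ and $\varphi$ by the same formulas. The change $e$ in $y$ satisfies $e,\dot e=o(e^{-ct})$. For $t,t-u\geq1$, the change in $B$ is
$$
\int_t^{t-u}\langle g(v)-g(t),\dot e(v)\rangle\,dv,
$$
which is $o(1)e^{-2ct}\rho(u)$ as $\min(t,t-u)\to\infty$. Also $\|g(t-u)-g(t)\|^2=O(e^{-2ct}\rho(u))$. Hence there are $t_0$ and $\ell$ with
$$
B(t,u)\geq\frac1{2\ell}\|g(t-u)-g(t)\|^2\qquad\text{for all }t,\,t-u\in\T\cap[t_0,\infty).
$$
By the extension theorem of \cite{am}, any family of points, gradients and values satisfying these pairwise inequalities is interpolated by a convex function $\Phi$ with Lipschitz gradient. Since $y,g\to0$, we have $\nabla\Phi(0)=0$. We have built a trajectory, with $x_0=0$, on which $\|g(t)\|=e^{-ct}$ for large $t$. As $\|g\|$ is eventually bounded by a multiple of the distance to the minimizer, the rate is at most $c$.
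\end{proof}

By Lemmas \ref{basic} and \ref{duality}, a dynamics or method is certified at every positive rate below its own.

\subsection{Factorization and the Mass}
Recall that a Bernstein function has the form $\phi(z)=a+bz+\int_0^\infty(1-e^{-zu})\nu(du)$ with $a,b,\nu\geq0$. Equivalently, it is nonnegative on $(0,\infty)$ and has a completely monotone derivative \cite{ssv}. The number $b$ is its drift.

We use the Wiener--Hopf factorization in the following form (\cite[Chapter VI]{bertoin}, and \cite[Chapter XVIII]{feller} for the compound Poisson case). Let $\mu_t$ be the laws of a L\'evy process killed at a positive rate, with $\hat\mu_t=e^{-t\Xi}$ on the imaginary axis. Then $\Xi(z)=\phi(z)\psi(-z)$ there, for Bernstein functions $\phi,\psi$. Moreover
\begin{equation}\label{spitzer}
\frac{\phi'(z)}{\phi(z)}=\int_0^\infty\!\!\int_{u>0}ue^{-zu}\mu_t(du)\frac{dt}t\qquad(z>0),
\end{equation}
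and $\psi$ satisfies the same formula for the reflected process.

\begin{lemma}\label{factor}
Let $K$ be certified at rate $c$ by $M$. There are nonzero Bernstein functions $\phi,\psi$ with $M(z)=\phi(z+2c)\psi(-z)$ for $\re z=-c$, and a nonzero symmetric positive measure $\Sigma$, such that for $\re z>-c$
\begin{equation}\label{product}
\hat K(z)=P(z+c)\frac{\psi(z+2c)}{\phi(z+2c)},\qquad P(z)=\int\frac{z}{z^2+\omega^2}\,\Sigma(d\omega).
\end{equation}
On the lattice we have in addition
\begin{equation}\label{coefficient}
|w_j|\leq\frac{2j+1}{L}\,e^{-csj}\qquad(j\geq0).
\end{equation}
\end{lemma}
\begin{proof}
By the L\'evy--Khintchine formula, $e^{-tM}=\hat\mu_t$ for the laws $\mu_t$ of a possibly killed L\'evy process. For $0<\theta<2c$, the measures $e^{\theta u}\mu_t$ are the laws of a process killed at the rate $M(-\theta)>0$. Let $\phi_\theta,\psi_\theta$ be its factors. By \eqref{spitzer}, the functions $\phi_\theta(z+\theta)$ and $\psi_\theta(z-\theta)$ depend on $\theta$ only through constant factors. Letting $\theta\to2c$ in the first and $\theta\to0$ in the second, we see that $\phi(z)=\phi_c(z-c)$ and $\psi(z)=\psi_c(z-c)$ extend to Bernstein functions. They factor $M$ as claimed.

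Define $P$ by the first equation in \eqref{product}. It is holomorphic near $\re z\geq0$, since $\re\psi(z+c)\geq\psi(c)>0$ there. On the line $\re z=-c$ we have $M\hat K=|\psi(z+2c)|^2P(z+c)$, so $\re P\geq0$ on the imaginary axis. In continuous time $\hat K\to0$ and $\phi=O(|z|)$ at infinity, so $P=o(|z|)$. On the lattice, \eqref{spitzer} shows that $\phi$ and $\psi$ are power series in $\zeta=e^{-sz}$, and $P$ is bounded. The Phragm\'en--Lindel\"of principle gives $\re P\geq0$ in the half-plane. The Herglotz representation then gives the formula for $P$, and $P\neq0$ because $\hat K(0)>0$.

On the lattice, rescale $\phi$ and $\psi$ so that each is one minus the generating function of a sub-probability on $\{1,2,\dots\}$. The coefficients of $1/\phi$ are renewal probabilities and lie in $[0,1]$. Hence those of $\psi/\phi$ lie in $[-1,1]$. The series $P$ has constant term $w_0\leq1/L$ and positive real part in the unit disc, so by Carath\'eodory's inequality its other coefficients are at most $2w_0$ in modulus. Multiplying the series in \eqref{product} gives \eqref{coefficient}.
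\end{proof}

We call a $c$-multiplier \emph{regular} if $M(0)>0$, $M(-2c)>0$ and, in continuous time,
\begin{equation}\label{regular}
M(z)=a+z\big(b+\hat n(z)\big),\qquad b>0,\quad\int(1+e^{2cu})|n(u)|\,du<\infty,
\end{equation}
where $n$ is nonincreasing on each of $(-\infty,0)$ and $(0,\infty)$. In that case $M(z)=a+bz+\int(1-e^{-zu})\Pi(du)$ with $\Pi=-dn$. On the line $\re z=-c$ we have $\re M\geq M(-c)>0$ and $M(z)/z\to b$, so $|M(z)|\asymp|z|$.

\begin{lemma}\label{mass}
Let $\T=\R$ and let $K$ be certified at rate $c_1$.

(a) The function $(z+c_1)(z+2c_1)\hat K(z)$ is positive and nondecreasing on $(-c_1,\infty)$. Its limit at infinity is $1/m(H)$, where $1/0=\infty$.

(b) If $m(H)>0$ and $0<c<c_1$, there are a regular $c$-multiplier $M$ and $\eta>0$ such that
\begin{equation}\label{strict}
\re(M\hat K)\geq\eta|M\hat K|^2>0\qquad\text{on }\re z=-c.
\end{equation}
\end{lemma}
\begin{proof}
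By Lemma \ref{factor}, the function in (a) is the product of
$$
(z+c_1)P(z+c_1),\qquad\psi(z+2c_1),\qquad\frac{z+2c_1}{\phi(z+2c_1)}.
$$
Each factor is positive and nondecreasing. If $H$ is inertial, then $K(t)=t/m+o(t)$ as $t\to0$, so the limit is $1/m$. It remains to assume that the limit is finite, and to prove (b) and that $H$ is inertial.

All three factors are now bounded. Thus $\Sigma$ is finite, $\psi$ is bounded, and $\phi$ has a positive drift $b$. Normalizing $\psi(\infty)=1$, we can write
$$
\psi(-z)=1-\hat Q(z),\qquad\phi(z+2c_1)=(z+2c_1)(b+\hat\nu(z)).
$$
Here $Q$ is a sub-probability on $(-\infty,0)$, and $\nu\geq0$ is a function on $(0,\infty)$ whose transform converges for $\re z>-2c_1$. Put $\epsilon=2(c_1-c)$ and
$$
M(z)=\phi(z+2c_1)\psi(\epsilon-z).
$$
This is positive on $[-2c,0]$. It is the transform of $T_\epsilon=A*(\delta_0-e^{\epsilon u}Q)$, where $A$ is the distribution with transform $\phi(z+2c_1)$. The Bernstein representation shows that $A$ is supported in $[0,\infty)$, that $A\leq0$ on $(0,\infty)$, and that $e^{-\epsilon u}A-A$ is a positive measure. Also $T_0\leq0$ away from the origin, since its transform is a multiplier. The relations
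\begin{align*}
T_\epsilon-T_0&=A*\big((1-e^{\epsilon u})Q\big)\leq0&&\text{on }(0,\infty),\\
e^{-\epsilon u}T_\epsilon-T_0&=-(e^{-\epsilon u}A-A)*Q\leq0&&\text{on }(-\infty,0)
\end{align*}
show that $T_\epsilon\leq0$ away from the origin as well.

Next, $M(z)=(z+2c_1)\hat S(z)$ for the measure $S=(b\delta_0+\nu)*(\delta_0-e^{\epsilon u}Q)$, whose transform converges absolutely near $[-2c,0]$. So $(M(z)-M(0))/z$ is the transform of $S$ plus a function, given by the tails of $S$. This measure has the atom $b$ at the origin. Elsewhere its derivative is $T_\epsilon\leq0$, so it is a nonincreasing function on each half-line. Thus $M$ is regular. The singular part of $S$ away from the origin is that of $-be^{\epsilon u}Q$, so we also learn that $Q$ has a density.

On $\re z=-c$ we have $M\hat K=|\psi(z+2c_1)|^2P(z+c_1)$ and $0<|\psi|\leq2$. Since $P(z)=\int(z-i\omega)^{-1}\Sigma(d\omega)$, the Cauchy--Schwarz inequality gives $\re P(z)\geq(\re z)|P(z)|^2/\Sigma(\R)$. This proves \eqref{strict} with $\eta=(c_1-c)/(4\Sigma(\R))$.

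Finally, $b+\hat\nu$ has no zeros in $\re z\geq-c_1$. By the Paley--Wiener theorem \cite[Chapter 2]{gls}, its reciprocal is $1/b$ plus the transform of a function in $L^1(e^{c_1t}dt)$. As $Q$ has a density, $\psi(z+2c_1)/(b+\hat\nu(z))=1/b+\hat q(z)$ for some $q$ in the same space. Equation \eqref{product} becomes
\begin{equation}\label{timeform}
K'+2c_1K=\frac pb+q*p,\qquad K(0)=0,\qquad p(t)=e^{-c_1t}\int e^{i\omega t}\,\Sigma(d\omega).
\end{equation}
The right side is continuous and equals $\Sigma(\R)/b>0$ at $t=0$. So $K$ is $C^1$ with $K'(0)>0$, and the same follows for $H=K+\alpha K*H$.
\end{proof}

\subsection{Convergence from a Multiplier}
Write $(u,v)_c=\int e^{2ct}\langle u,v\rangle\,dt$, with norm $\|\cdot\|_c$. Let $E$ be the space of $v$ with $\|v\|_c+\|\dot v\|_c<\infty$, or with $\|v\|_c<\infty$ on the lattice. Its elements are $O(e^{-ct})$. A regular multiplier acts boundedly from $E$ to the space with norm $\|\cdot\|_c$, by
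$$
My(t)=ay(t)+b\dot y(t)+\int\big(y(t)-y(t-u)\big)\Pi(du),
$$
where $b=0$ on the lattice. Convexity and the chain rule give
\begin{equation}\label{convexity}
\begin{split}
&\langle g(t),My(t)\rangle\geq M[\Phi(y)](t)\quad\text{if }g(t)\in\partial\Phi(y(t)),\\
&\int e^{2ct}M[\Phi(y)]\,dt=M(-2c)\int e^{2ct}\Phi(y)\,dt\geq0.
\end{split}
\end{equation}

\begin{lemma}\label{sufficient}
Suppose that $\int e^{ct}|K|<\infty$ and that $\hat K(0)=1/\alpha$ (on the lattice, $1/\bar\alpha$). Suppose that, on $\re z=-c$, the function $M\hat K$ is bounded and has positive real part, for a regular $c$-multiplier $M$. Then $y\in E$ on every trajectory, and the rate is at least $c$. On the lattice, $g\in E$ as well.
\end{lemma}
\begin{proof}
Extend a trajectory to negative times by $y=x_0$ and $g=-\alpha x_0$ (on the lattice, $-\bar\alpha x_0$). Then $y=-K*g$ on all of $\T$.

On the lattice we first replace $w$ by $w-\epsilon\delta_0$ and $y$ by $y+\epsilon g$. For small $\epsilon>0$, periodicity shows that the hypotheses on $M\hat w$ persist, and $w_0$ stays positive. The function $\Phi$ is replaced by its Moreau envelope. In both cases, then, we may assume that $\nabla\Phi$ is $\ell$-Lipschitz for some $\ell$. Convolution with $K$ is bounded from $\|\cdot\|_c$ to $E$.

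Multiply $y$ by a smooth cutoff which is $0$ until the gradient condition takes effect, and is $1$ eventually. The result solves
\begin{equation}\label{homotopy}
y+\theta K*\nabla\Phi(y)=v
\end{equation}
with $\theta=1$, for some $v\in E$ vanishing at negative times. For every such $v$ and $\theta\in[0,1]$, equation \eqref{homotopy} has a unique solution vanishing at negative times, and this depends causally on $v$. (On the lattice each step is a proximal step.) We show that it lies in $E$.

Suppose first that it does, and put $g=\theta\nabla\Phi(y)$. For a small fixed $\eta>0$, the function $M-\eta$ is still a regular multiplier. By \eqref{convexity}, cocoercivity and Parseval's identity,
$$
\frac\eta\ell\|g\|_c^2\leq\eta(g,y)_c\leq(g,My)_c\leq(g,Mv)_c.
$$
Thus $\|y\|_E\leq C\|v\|_E$, with $C$ independent of $\theta$.

Now suppose that all solutions for some $\theta$ lie in $E$, as they do for $\theta=0$. Let $y$ solve \eqref{homotopy} for $\theta'$. On $[0,T]$ it agrees with the solution for $\theta$ with right side $v-(\theta'-\theta)K*(1_{[0,T]}\nabla\Phi(y))$. Hence
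$$
\|1_{[0,T]}y\|_c\leq C\|v\|_E+C'|\theta'-\theta|\,\|1_{[0,T]}y\|_c.
$$
If $|\theta'-\theta|\leq1/(2C')$, then $\|y\|_c<\infty$, and \eqref{homotopy} gives $y\in E$. We reach $\theta=1$ in finitely many steps. On the lattice, the Lipschitz bound gives $g\in E$, and \eqref{change} transfers the decay to $x_k$.
\end{proof}

\section{Continuous Dynamics for Accelerated Methods}\label{limits}
We can now show that acceleration forces inertia.

\begin{theorem}\label{limit}
Let $r>0$, and let $h^L$, with $L\to\infty$, be a sequence of stationary methods with $r_L(h^L)\geq r/\sqrt L$. Then a subsequence discretizes an inertial dynamics $H$ with step $1/\sqrt L$, and
$$
r(H)\geq r,\qquad\frac12\leq m(H)\leq\frac{\alpha}{2r^2}.
$$
\end{theorem}

Before the proof, we stress that the methods for different $L$ need not be related, and that their memory may be infinite. The constant $r$ may be far below the optimal value $\sqrt\alpha$, which is attained by the triple momentum method \cite{tmm,drt}.

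\begin{proof}
Let $s=1/\sqrt L$. Lemmas \ref{basic}--\ref{factor} give \eqref{coefficient} for every $c<r$, and hence for $c=r$. The functions $w_{\lfloor t/s\rfloor}/s$ are therefore bounded by $(2t+s)e^{-r(t-s)}$. A subsequence converges weak-$*$ to a function $K$ with
\begin{equation}\label{twot}
|K(t)|\leq2te^{-rt}.
\end{equation}
Along it, $\hat w\to\hat K$ locally uniformly in $\re z>-r$, and so $\hat K(0)=1/\alpha$. By Lemma \ref{basic}(b), the subsequence discretizes the dynamics $H$ corresponding to $K$.

Let $0<c_1<r$. Suppose that $K$ had a $c_1$-spiral. Condition \eqref{spiral} involves finitely many values of $\hat K$, whose coefficients are $O(\rho(u))$. So the same points and weights would form a spiral for $w$ when $L$ is large. This contradicts Lemma \ref{duality}(b). By Lemma \ref{duality}(a), $K$ is certified at rate $c_1$.

By \eqref{twot}, $z^2\hat K(z)\leq2$ for $z>0$. Lemma \ref{mass}(a) shows that $H$ is inertial and that $2c_1^2/\alpha\leq1/m(H)\leq2$. Lemmas \ref{mass}(b) and \ref{sufficient} give $r(H)\geq c_1$. Let $c_1\to r$.
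\end{proof}

A method has \emph{memory} $D$ if $\sum_{j\geq1}h_j\zeta^j$ is a rational function of degree at most $D$. This holds when it is a constant-coefficient recursion on $D$ stored vectors.

\begin{corollary}\label{finite}
If the methods in Theorem \ref{limit} have memory $D$, then the limit, started from rest, is
\begin{equation}\label{memory}
m\ddot X(t)+\gamma\dot X(t)+\int_0^t\Gamma(t-u)\dot X(u)\,du+\nabla f(X(t))=0.
\end{equation}
Here $\gamma\geq3rm$, and $\hat\Gamma$ is a strictly proper rational function with at most $D-2$ poles, all in $\re z\leq-r$. For $D=2$, the limit is \eqref{hb}.
\end{corollary}
\begin{proof}
The function $\hat w$ is rational of degree at most $D$ in $(1-e^{-sz})/s$, and this variable tends to $z$. So $\hat K$ is rational of degree at most $D$. Since $\hat K\sim1/(mz^2)$, it has at most $D-2$ finite zeros, and by \eqref{product} none lies in $\re z>-r$. Since also $\hat K(0)=1/\alpha$, division gives
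$$
1/\hat H=1/\hat K-\alpha=mz^2+\gamma z+z\hat\Gamma(z),
$$
which is \eqref{memory}. Lemma \ref{mass}(a) gives $1/\hat K(z)\geq m(z+r)(z+2r)$ for $z>0$. Comparing coefficients of $z$ at infinity gives $\gamma\geq3rm$.
\end{proof}

\section{Discrete Dynamics for Inertial Equations}\label{schemes}
We turn to the converse. Given an inertial dynamics and a number $\tau>1/2$, we sample its kernel $\tau$ steps ahead:
\begin{equation}\label{scheme}
\begin{split}
v_j&=s\big((1-\tau)K(js)+\tau K((j+1)s)\big),\\
x_k&=x_0-\frac1{L-\alpha}\sum_{j<k}\frac{v_{k-j}}{v_0}\big(\nabla f(x_j)-\alpha(x_j-x_0)\big).
\end{split}
\end{equation}
The step $s$ is chosen to solve $v_0/\sum_jv_j=\alpha/L$.

\begin{theorem}\label{discrete}
Let $0<c<r(H)$ and $0<\sigma<\sqrt{2m(H)}$. There are a constant $C$ and, for all large $L$, stationary methods $h^L$ which discretize $H$ with step $s=\sigma/\sqrt L$ and have $r_L(h^L)\geq cs$. Started from rest on any $f\in\F_L$, they satisfy
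\begin{equation}\label{guarantee}
\|x_k-x^*\|^2\leq Ce^{-2csk}\big(f(x_0)-f(x^*)\big)\qquad(k\geq0).
\end{equation}
\end{theorem}

The method is \eqref{scheme} with $\tau=m/\sigma^2$. A general kernel is smoothed slightly first. If $\hat K$ is rational, that is, if the dynamics is a system of ordinary differential equations, no smoothing is needed and the method has finite memory. For the critically damped equation of \cite{siegel} we have $K(t)=te^{-\sqrt\alpha t}$. Taking $\tau=1$ then gives $v_j/v_0=(j+1)(1-\kappa^{-1/2})^j$, which is exactly Nesterov's method.

\begin{proof}
Since $c<r(H)$ is arbitrary, it suffices to obtain a step with $s\sqrt L\to\sigma$. Fix $c_1\in(c,r(H))$, and take $M$ and $\eta$ from Lemma \ref{mass}. By \eqref{timeform}, $K$ and $K'$ are $O(e^{-c_1t})$. We assume for now that $K'$ is absolutely continuous and $e^{ct}K''\in L^1$.

As $s\to0$ we have $\sum_jv_j\to1/\alpha$ and $v_0\sim\tau s^2/m$. By continuity, the equation for $s$ has a solution with $s\sqrt L\to\sigma$. Put $w=v/(\bar\alpha\sum_jv_j)=(1+o(1))v$. This has the correct value of $w_0$ and has $\hat w(0)=1/\bar\alpha$. By \eqref{explicit} it defines the method \eqref{scheme}. Since $w_j/s-K(js)\to0$ uniformly, these methods discretize $H$.

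\emph{A lattice multiplier.} Below, $z=-c+i\omega$ with $|\omega|\leq\pi/s$, and $z_s=(1-e^{-sz})/s$, so that $|z_s|\asymp|z|$. For a measure $\mu$, let $\mu^s$ be the lattice measure with masses $\mu^s_j=\int(1-|u/s-j|)_+\,\mu(du)$. If $\mu$ has a density in $L^1(e^{cu}du)$, then uniformly in $\omega$,
\begin{equation}\label{round}
\widehat{\mu^s}(z)=\hat\mu(z)+o(s|z|).
\end{equation}
Indeed, the error of linear interpolation bounds the difference by $O(s^2|z|^2)\int e^{cu}|\mu|$. For a smooth compactly supported density both transforms are also $O(1/|z|)$, and $\min(s^2|z|^2,1/|z|)\leq s^{4/3}|z|$. The general case follows by approximation, because $s|z|$ is bounded.

With $a,b,n$ as in \eqref{regular}, define
$$
M_s=a+z_s\big(b+\widehat{n^s}\big).
$$
For $j\neq0,1$, the coefficient of $e^{-sjz}$ is $(n^s_j-n^s_{j-1})/s$, which is nonpositive by the monotonicity of $n$. For $j=1$ it is $(n_1^s-n_0^s-b)/s$, which is negative for small $s$. Also $M_s(0)=a$ and $M_s(-2c)\to M(-2c)$. So $M_s$ is a regular lattice multiplier. By \eqref{round} and $1/z_s=1/z+O(s)$,
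\begin{equation}\label{Ms}
M_s/z_s=M/z+O(s)+o(s|z|).
\end{equation}

\emph{Positivity.} Let $J=m^{-1}\delta_0+K''$, so that $\hat J=z^2\hat K$. The second central difference of the samples $K(js)$ is $sJ^s_j$. Hence
$$
\hat v=\frac{\tau+(1-\tau)e^{-sz}}{z_s^2}\,\widehat{J^s}.
$$
Put $\Theta=\frac{s\omega}2\cot\frac{s\omega}2\in[0,1]$. Since $\frac u2\coth\frac u2$ has derivative $O(|u|)$ near the segment $i[-\pi,\pi]$,
$$
\frac{\tau+(1-\tau)e^{-sz}}{z_s}=\frac s2\coth\frac{sz}2+\Big(\tau-\frac12\Big)s=\frac\Theta z+\Big(\tau-\frac12\Big)s+O(s^2).
$$
The function $B=zM\hat K=(M/z)\hat J$ is bounded, and tends to $b/m$ as $|\omega|\to\infty$. Combining the last two displays with \eqref{round} and \eqref{Ms} gives
\begin{equation}\label{expansion}
M_s\hat v=\Theta M\hat K+\Big(\tau-\frac12\Big)sB+O(s/|z|)+o(s).
\end{equation}
Choose $\Omega$ large and then $s$ small. For $|\omega|\geq\Omega$, equations \eqref{strict} and \eqref{expansion} give
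$$
\re(M_s\hat v)\geq\eta\Theta|M\hat K|^2+\Big(\tau-\frac12\Big)\frac{bs}{2m},\qquad|M_s\hat v|^2\leq2\Theta|M\hat K|^2+O(s^2).
$$
For $|\omega|\leq\Omega$, the function $M_s\hat v$ converges uniformly to $M\hat K$, which does not vanish. Thus, for all small $s$,
\begin{equation}\label{margin}
\re(M_s\hat w)\geq\eta_1\big(s+|M_s\hat w|^2\big),
\end{equation}
where $\eta_1>0$ depends only on $\eta$ and a lower bound for $(\tau-\frac12)b/m$. Lemma \ref{sufficient} now gives $r_L(h^L)\geq cs$.

\emph{The uniform bound.} Start from rest and let $\Delta=f(x_0)$. Then $\Phi(y_0)\leq\Delta$, $\|G_0\|^2\leq2L\Delta$ and $\|x_0\|^2\leq2\Delta/\alpha$. Extend $y$ and $g$ to negative times as in Lemma \ref{sufficient}, so that $y=-w*g$ and $y,g\in E$. Let $\chi$ be the indicator of $k<0$, and let $y'=y-\chi G_0/L$, which equals $y_0$ at negative times. The sequence
$$
e=M_s\chi=a\chi-(b\delta_0+n^s)/s
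$$
satisfies $\sum_kse^{2csk}|e_k|\leq C$ and $\|e\|_c\leq Cs^{-1/2}$.

For $k<0$ we have $M_s[\Phi(y')]_k\leq\Phi(y_0)e_k$, because $\Phi\geq0$. Applying \eqref{convexity} to $y'$ at the times $k\geq0$, we get $((1-\chi)g,M_sy')_c\geq-C\Delta$. We restore the terms $eG_0/L$ and $\chi g$ by the Cauchy--Schwarz inequality, using $L^{-1/2}\leq Cs$. This gives
$$
(g,M_sy)_c\geq-C\Delta-C\sqrt\Delta\,\big(\sqrt s\,\|g\|_c+\|M_sy\|_c\big).
$$
By \eqref{margin}, the left side is at most $-\eta_1(s\|g\|_c^2+\|M_sy\|_c^2)$. Hence $s\|g\|_c^2+\|M_sy\|_c^2\leq C\Delta$.

By \eqref{Ms} we have $|z_s|\leq C|M_s|$, so the differences $(y_k-y_{k-1})/s$ have norm at most $C\sqrt\Delta$. Summing them from $k+1$ to infinity gives $\|y_k\|\leq Ce^{-csk}\sqrt\Delta$. Also $w_0\|g_k\|\leq Cse^{-csk}\sqrt\Delta$. Now \eqref{change} gives \eqref{guarantee}. Here $C$ depends only on $M,\eta_1,c,\sigma$ and $\alpha$.

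\emph{General kernels.} In \eqref{timeform}, restrict $\Sigma$ to $[-R,R]$, and rescale it so that the resulting kernel $K_R$ has $\hat K_R(0)=1/\alpha$. Now $p$ is $C^1$ with $p'=O(e^{-c_1t})$, so $e^{ct}K_R''\in L^1$. As $R\to\infty$, we have $K_R\to K$ uniformly and $K_R'(0)\to1/m$. The proof of \eqref{strict} applies to $K_R$ for large $R$, with the same $M$ and with $\eta/2$ in place of $\eta$. So the argument above applies to $K_R$ with a constant $C$ independent of $R$. Letting $R\to\infty$ sufficiently slowly with $L$, we still have $s\sqrt L\to\sigma$ and $w_j/s-K(js)\to0$ uniformly.
\end{proof}

Theorems \ref{limit} and \ref{discrete} together identify all limits of accelerated stationary methods.

\begin{corollary}\label{classification}
Let $r>0$. A dynamics $H$ is discretized with step $1/\sqrt L$ by some stationary methods with $\liminf\sqrt L\,r_L(h^L)\geq r$ if and only if $r(H)\geq r$ and $m(H)\geq1/2$.
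\end{corollary}
\begin{proof}
The solution from rest for $f=\alpha x^2/2$ determines $K$, so limits are unique, and necessity follows from Theorem \ref{limit}. For sufficiency, use Theorem \ref{discrete} with $c\uparrow r$ and $\sigma\uparrow1$ sufficiently slowly. This preserves the uniform convergence $w_j/s-K(js)\to0$, so Lemma \ref{basic}(b) applies.
\end{proof}

The memory term in \eqref{memory} really occurs. For $r,\omega>0$, take
$$
m=\frac{\alpha}{2(r^2+\omega^2)},\qquad\gamma=3rm,\qquad\Gamma(t)=-m\omega^2e^{-rt}.
$$
Then $(z+2r)\hat K(z)=m^{-1}(z+r)/((z+r)^2+\omega^2)$. Lemma \ref{sufficient}, with $M=z+2r$, gives $r(H)\geq r$. So \eqref{scheme} is an accelerated method with memory three. When $\omega^2>3r^2$, the total friction $\gamma+\int\Gamma$ of its limit is negative.

\section{The Largest Step Size}\label{steps}
We finally drop stationarity. A \emph{fixed-step method} with $N$ gradient evaluations has the form
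$$
x_k=x_0-\sum_{j<k}h_{kj}\nabla f(x_j),\qquad1\leq k\leq N,
$$
with arbitrary real coefficients, which may depend on $\alpha$, $L$ and $N$. This includes explicit Runge--Kutta and multistep schemes, Chebyshev-stabilized schemes, and inner loops of prescribed length.

\begin{theorem}\label{barrier}
Let $r(H)>0$ and $\sigma,C>0$. Suppose that for every $t>0$ there is a sequence of fixed-step methods, with $L\to\infty$ and $N\leq t\sqrt L/\sigma$, such that:
\begin{enumerate}
\item[(i)] $\|x_N-x^*\|^2\leq Ce^{Ct}(f(x_0)-f(x^*))$ for all $f\in\F_L$ and all $x_0$;
\item[(ii)] $x_N\to X(t)$ for each $f(x)=\lambda x^2/2$ with $\lambda\geq\alpha$, where $X$ starts from rest at $x_0$.
\end{enumerate}
Then $\sigma^2\leq2m(H)$. In particular, $H$ is inertial.
\end{theorem}

Condition (i) asks only for stability, and (ii) concerns only the output and only quadratics. The methods of Theorem \ref{discrete} satisfy both for every $\sigma<\sqrt{2m}$, so the bound is sharp. For the unit-mass equation of \cite{siegel}, the largest step is therefore $\sqrt{2/L}$, strictly between those of Nesterov and Polyak.

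The proof runs the method on a \emph{concave} quadratic. The next lemma shows that stability on convex functions limits how quickly it can escape.

\begin{lemma}\label{escape}
Suppose that a fixed-step method satisfies $\|x_N-x^*\|^2\leq C(f(x_0)-f(x^*))$ on $\F_L$. Let $\mu>0$, and assume that $\theta=\sqrt{2(\alpha+\mu)/(L+\mu)}<1$. On $f(x)=-\mu x^2/2$ with $x_0=1$, the output satisfies
$$
|x_N|\leq\sqrt C\,(\sqrt\alpha+\sqrt\mu)\,(1-\theta)^{-N}.
$$
\end{lemma}
\begin{proof}
A small change in the coefficients changes $C$ and $x_N$ only slightly, so we may assume that $h_{k,k-1}\neq0$ for all $k$. We use the variables \eqref{change}. Then $x_N$ and $y_k$ are linear in $x_0,g_0,\dots,g_{N-1}$. The vector $y_k$ does not depend on $g_j$ for $j>k$, and its coefficient of $g_k$ is $-w_0$.

Consider vectors and numbers $\varphi_k$ which satisfy
\begin{equation}\label{interpolation}
\varphi_i\geq\varphi_j+\langle g_j,y_i-y_j\rangle,\qquad i,j\in\{*,0,\dots,N-1\},
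\end{equation}
where $y_*,g_*,\varphi_*$ are zero. Taking $\Phi$ to be the maximum of the affine functions on the right, we see that they come from a run on some $f\in\F_L$. Since $f(x_0)\leq\langle G_0,x_0\rangle$, they satisfy $\|x_N\|^2\leq C\langle G_0,x_0\rangle$.

All these inequalities are linear in $\varphi$ and in the Gram matrix of $x_0,g_0,\dots,g_{N-1}$. A positive definite Gram matrix is feasible. To see this, use a quadratic with $N+1$ distinct eigenvalues in $[\alpha,L]$ and a generic $x_0$: then $g_k$ is a polynomial of degree exactly $k+1$ in the Hessian, applied to $x_0$. Hence Lagrange multipliers $\lambda_{ij}\geq0$ for \eqref{interpolation} exist \cite[Theorem 28.2]{rockafellar}. The terms in $\varphi$ must cancel, and we obtain
\begin{equation}\label{certificate}
CG_0x_0-2g^TAy\geq x_N^2\qquad\text{for all real }x_0,g_0,\dots,g_{N-1}.
\end{equation}
Here $A_{jj}=\sum_{i\neq j}\lambda_{ij}$, including $i=*$, and $A_{ji}=-\lambda_{ij}$. The row sums of $A$ are $\lambda_{*j}$, and by the cancellation its column sums are $\lambda_{i*}$.

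Call a matrix \emph{dominant} if, like $A$, it has nonpositive off-diagonal entries and nonnegative row and column sums. Denote these sums by $R_i$ and $S_i$. For such a matrix,
$$
2g^TAg=\sum_{i\neq j}|A_{ij}|(g_i-g_j)^2+\sum_i(R_i+S_i)g_i^2.
$$
Also $(A^Tg)_k=S_kg_k+\sum_{i\neq k}|A_{ik}|(g_k-g_i)$, where the weights sum to $A_{kk}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{column}
(A^Tg)_k^2\leq2A_{kk}\,g^TAg.
\end{equation}

Let $A_{N-1}=A$, and let $A_{k-1}$ be the Schur complement of the last diagonal entry $a_k$ of $A_k$. If $a_k=0$, the last row and column vanish and we delete them. Eliminating index $k$ decreases the off-diagonal entries, and adds nonnegative multiples of $R_k$ and $S_k$ to the other row and column sums. So every $A_k$ is dominant. Define the quadratic forms
$$
V_k=CG_0x_0-2g^TA_ky\quad(k\geq0),\qquad V_{-1}=C\alpha x_0^2.
$$
The form $V_k$ depends only on $x_0,g_0,\dots,g_k$.

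If $a_k>0$, subtract $u_k=(A_k^Tg)_k/a_k$ from $g_k$. At the new point $(A_k^Tg)_k=0$, so the Schur complement formula shows that $V_k$ there equals $V_{k-1}$ at the old point. (For $k=0$ we get $g_0=0$ and $G_0=\alpha x_0$.) If $a_k=0$, the same holds with $u_k=g_k$. Starting from \eqref{certificate}, it follows that every $V_k$ is positive semidefinite. On the unit vector in the direction $g_k$, the form $V_k$ equals $2a_kw_0$. The triangle inequality and \eqref{column} give
\begin{equation}\label{triangle}
\sqrt{V_k}\leq\sqrt{V_{k-1}}+|u_k|\sqrt{2a_kw_0}\leq\sqrt{V_{k-1}}+\sqrt{2w_0}\sqrt{2g^TA_kg}.
\end{equation}

Now evaluate on the run for $f=-\mu x^2/2$. By \eqref{change}, $g=-\nu y$ with $2w_0\nu=\theta^2$. Hence $2g^TA_kg=\nu(V_k+C\mu)$. For $E_k=\sqrt{V_k}+\sqrt{C\mu}$, inequality \eqref{triangle} gives $E_k\leq E_{k-1}+\theta E_k$. Since $|x_N|\leq E_{N-1}$ by \eqref{certificate}, the lemma follows.
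\end{proof}

\begin{proof}[Proof of Theorem \ref{barrier}]
Fix $t$ and $x_0=1$. On $f=\lambda x^2/2$ the output is a polynomial $p_L(\lambda)$ of degree at most $N$, with $p_L(0)=1$. By (i), the polynomials $(p_L(\lambda)-1)/\lambda$ are bounded on $[\alpha,L]$ uniformly in $L$.

A polynomial of degree at most $N$ which is bounded by one on $[-1,1]$ is bounded at any $u\in\mathbb C$ by $\max_\pm|u\pm\sqrt{u^2-1}|^N$. Apply this with $u=(L+\alpha-2\lambda)/(L-\alpha)$. As $N=O(\sqrt L)$, the $p_L$ are locally uniformly bounded in $\mathbb C$. The solution $X_\lambda(t)$ of the linear Volterra equation is entire in $\lambda$. By (ii) and Vitali's theorem, $p_L(\lambda)\to X_\lambda(t)$ for every $\lambda\in\mathbb C$.

Let $\mu>0$, $\nu=\alpha+\mu$ and $X=X_{-\mu}$. Lemma \ref{escape} gives, in the limit,
$$
|X(t)|\leq\sqrt C(\sqrt\alpha+\sqrt\mu)\exp\Big(\frac{Ct}2+\frac{t\sqrt{2\nu}}\sigma\Big)\qquad(t>0).
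$$
So for real $z>C/2+\sqrt{2\nu}/\sigma$ we may take Laplace transforms in \eqref{loop}, and we find
$$
(1-\nu\hat K(z))\hat X(z)=\frac{1-\alpha\hat K(z)}z.
$$
For such $z$ we cannot have $\nu\hat K(z)=1$, since the right side would be nonzero. For large $z$ we have $0<\hat K(z)<1/\alpha$, by Lemma \ref{mass}(a) and $\hat K(z)\to0$. We may therefore choose $\nu=1/\hat K(z)$, and conclude that
$$
z\leq\frac C2+\frac1\sigma\sqrt{\frac2{\hat K(z)}}.
$$
Thus $\lim_{z\to\infty}z^2\hat K(z)\leq2/\sigma^2$. By Lemma \ref{mass}(a), this limit is $1/m(H)$.
\end{proof}

\section{Conclusion}
Accelerated methods with constant coefficients resemble one another because their convergence forces a second-order limit. The mass of that limit sets the exchange rate between continuous time and gradient evaluations. To design such a method it therefore suffices to find an exponentially convergent inertial dynamics. Discretizing it can retain a rate arbitrarily close to $r(H)\sqrt{2m(H)/L}$ per gradient.

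Several questions remain. Theorem \ref{limit} assumes stationarity, and we have not described the limits of general time-varying accelerated methods, which may interleave several trajectories. We have not treated time-dependent friction, which is needed for objectives that are merely convex. It would also be interesting to know whether the mass determines the cost of the composite and randomized coordinate discretizations in \cite{siegel}.

\end{document}
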